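# Necessary and sufficient constraint qualifications for ϵ-Henig proper efficiency under generalized subconvexlikeness in real linear spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Lagrange multipliers for ϵ-Henig properly efficient elements of cone constrained set-valued problems in real linear spaces. The ordering cone has a base, but neither it nor the constraint cone needs to be solid. First, we prove a multiplier rule that contains the rule of Zhou, Yang and Peng and weakens both its convexity assumption and its constraint qualification. Second, we show that the new qualification is the weakest possible. For a constraint system that admits a generalized subconvexlike objective, the rule holds for all such objectives if and only if the infeasible points alone do not generate the closed cone of constraint values. Third, we show that the original qualification suffices for all convex problems exactly when the constraint cone is relatively solid and of finite codimension.

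**Keywords** Set-valued map · ϵ-Henig proper efficiency · Generalized subconvexlikeness · Lagrange multipliers · Weakest constraint qualification

**Mathematics Subject Classification** 90C26 · 90C29 · 90C46

## 1 Introduction

Proper efficiency excludes those efficient solutions of a vector problem at which the trade-offs are unbounded [1]. Henig [2] expressed this idea by dilating the ordering cone, and Borwein and Zhuang [3] built the dilations from a base. For set-valued problems in topological spaces, multiplier rules are usually derived from near subconvexlikeness and a condition of Slater type [4,5].

Zhou, Yang and Peng [6] carried this theory over to spaces without a topology. They minimize $F(x)$ with respect to a cone $C$ over the set $S=\{x\in A\mid G(x)\cap(-D)\ne\emptyset\}$. Their Theorem 5.1 gives a positive linear multiplier at an ϵ-Henig properly efficient element $(\bar x,\bar y)$. It assumes that $C$ and $D$ have nonempty algebraic interiors, that $0\in G(\bar x)$, that $(F-\bar y+\epsilon)\times G$ is generalized subconvexlike, and that

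$$\operatorname{vcl}(\operatorname{cone}(G(A)+D))=Z. \tag{1}$$

Later, Gutiérrez et al. [7] obtained multiplier rules in linear spaces for solutions defined by improvement sets, and Günther et al. [8] studied vector optimization with relatively solid cones. Schrage [9] unified several rules for weak solutions under Slater's condition. García-Castaño and Melguizo-Padial [10] treated nonconvex problems in normed spaces, with convex processes in place of linear multipliers. For a fixed scalar objective, nonconvex strong duality has been characterized by conditions involving the objective and the constraints together [11,12]. Necessary and sufficient conditions on the constraints alone are known for smooth objectives [13] and for convex objectives [14,15]. We know of no such condition for generalized subconvexlike objectives, and those for convex objectives are not sufficient here (Remark 5.3).

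This paper determines that condition. With closures taken in the core convex topology, it reads

$$\operatorname{cl}\bigcup_{\lambda>0}\lambda\,(G(A\setminus S)+D)\ \ne\ \operatorname{cl}\bigcup_{\lambda>0}\lambda\,(G(A)+D). \tag{2}$$

The right-hand side has to be convex for a generalized subconvexlike objective to exist. When it is, we prove that (2) is necessary and sufficient for the rule to hold for all such objectives. Here $C$ is any cone with a base and $D$ is any convex cone. For sufficiency, convexity is needed only after a nonlinear scalarization, so solutions that no weighted sum can reach are covered. A version of (2) relative to a subspace handles equality constraints, and it is again necessary when these constraints are single-valued.

Section 2 fixes the notation and collects lemmas. Section 3 describes ϵ-Henig properly efficient points by a sublinear functional and answers a question on bases raised in [6]. Section 4 contains the scalarization theorem. Section 5 proves the multiplier rule and its converses, and identifies the cones $D$ for which (1) suffices.

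## 2 Preliminaries

Let $X,Y,Z$ be real linear spaces, with algebraic duals marked by a star, and let $\emptyset\ne A\subseteq X$. Let $C\subseteq Y$ and $D\subseteq Z$ be convex cones containing $0$. We allow $D=\{0\}$, and $D$ need not be pointed. Its dual cone is $D^+$.

For a set $M$ in a linear space, put $\operatorname{cone}M=[0,\infty)M$ and $\operatorname{cone}_+M=(0,\infty)M$. We write $\operatorname{cor}M$ for the algebraic interior and $\operatorname{icr}M$ for the algebraic interior relative to the affine hull. A cone is *solid* if the first is nonempty and *relatively solid* if the second is. The vector closure $\operatorname{vcl}M$ consists of the points $w$ for which there is $k$ with $w+\lambda k\in M$ for arbitrarily small $\lambda>0$.

All set-valued maps have nonempty values. Given $G:A\rightrightarrows Z$, we assume that $S=\{x\in A\mid G(x)\cap(-D)\neq\emptyset\}$ is nonempty, and we put

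$$P=\operatorname{cone}_+(G(A)+D),\qquad P_{\rm out}=\operatorname{cone}_+(G(A\setminus S)+D).$$

Then $0\in P$, $P+D=P$ and $P_{\rm out}\cap(-D)=\emptyset$.

**Definition 2.1** Let $N$ be a subspace of a linear space $E$. A *ball of $N$* is a set $\{n\in N\mid q(n)<1\}$, where $q$ is a seminorm on $N$. The translates of these balls form a base of a topology on $E$, whose closure operator is denoted by $\operatorname{cl}_N$. We write $\operatorname{cl}$ for $\operatorname{cl}_E$.

**Remark 2.1** For $N=E$ this is the core convex topology [16], and for $N=\{0\}$ it is discrete. We use the following elementary facts.

- Addition and multiplication by a fixed scalar are continuous. Hence $\operatorname{cl}_N$ preserves convexity and invariance under positive scalars.
- We have $\operatorname{cl}_NM\subseteq M+N$ and $\operatorname{vcl}M\subseteq\operatorname{cl}M$. If $N\subseteq N'$, then $\operatorname{cl}_NM\subseteq\operatorname{cl}_{N'}M$.
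- The subspace $N_1\times N_2$ gives the product topology.
- Every sublinear $s:E\to\mathbb R$ is continuous, because $|s(w+n)-s(w)|\le\max\{s(n),s(-n)\}$ and the right-hand side is a seminorm.
- Every balanced, convex, absorbent subset of $N$ contains a ball. In particular, the algebraic interior of a convex set is open.

For $\Phi:A\rightrightarrows Y$, write $I(x)=\Phi(x)\times G(x)$ and

$$\mathcal M=\operatorname{cone}_+(I(A)+C\times D).$$

**Definition 2.2** Let $N$ be a subspace of $Z$. The pair $(\Phi,G)$ is *$N$-subconvexlike* if $\operatorname{cl}_{Y\times N}\mathcal M$ is convex.

For $N=Z$ this is near subconvexlikeness [4] in the core convex topology, and it is what we mean by generalized subconvexlikeness for arbitrary cones. Part (iii) below shows that for solid cones it is exactly the notion used in [6].

**Lemma 2.1**

(i) *If $(\Phi,G)$ is $N$-subconvexlike, then $\operatorname{cl}_NP$ is convex, and $(\Phi,G)$ is $N'$-subconvexlike for every subspace $N'\supseteq N$.*

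(ii) *If $\operatorname{vcl}(\operatorname{cone}(I(A)+C\times D))$ is convex, then $(\Phi,G)$ is $Z$-subconvexlike.*

(iii) *If $C$ and $D$ are relatively solid and $\operatorname{cone}(I(A))+\operatorname{icr}(C\times D)$ is convex, then $(\Phi,G)$ is $(\operatorname{span}D)$-subconvexlike. The converse holds if $C$ and $D$ are solid.*

*Proof* (i) The projection of $\operatorname{cl}_{Y\times N}\mathcal M$ on $Z$ is convex and lies between $P$ and $\operatorname{cl}_NP$. Moreover, $\operatorname{cl}_{Y\times N'}\mathcal M=\operatorname{cl}_{Y\times N'}(\operatorname{cl}_{Y\times N}\mathcal M)$.

(ii) Since $S\neq\emptyset$, the set $\mathcal M$ contains $(\lambda y,0)$ for some $y$ and all $\lambda>0$. Hence $(0,0)\in\operatorname{cl}_{Y\times N}\mathcal M$ for every $N$. The set in (ii) therefore lies between $\mathcal M$ and $\operatorname{cl}\mathcal M$.

(iii) Put $N=\operatorname{span}D$, $\Lambda=C\times D$ and $\mathcal M'=\operatorname{cone}(I(A))+\operatorname{icr}\Lambda$. The set $\operatorname{cl}_{Y\times N}\mathcal M$ contains $\operatorname{cone}(I(A))$ and is stable under adding $\Lambda$, so it contains $\mathcal M'$. Also $\mathcal M+tk\subseteq\mathcal M'$ for $k\in\operatorname{icr}\Lambda$ and $t>0$. Thus $\mathcal M$ and $\mathcal M'$ have the same closure, which proves the first assertion. In the solid case $\operatorname{cor}\Lambda$ is open, so $\operatorname{cl}\mathcal M+\operatorname{cor}\Lambda=\mathcal M'+\operatorname{cor}\Lambda=\mathcal M'$. This proves the converse. □

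**Lemma 2.2** (Mazur–Orlicz [17]) *If a sublinear function $s:E\to\mathbb R$ is nonnegative on a nonempty convex set $M$, then some linear functional $\ell\le s$ is nonnegative on $M$.*

Klee [18] showed that every infinite-dimensional space contains a proper convex set whose vector closure is the whole space. The next lemma adapts his lexicographic idea so that the set contains a prescribed cone. Decompositions of a space as the sum of a convex set and a subspace, which appear in the proof, were studied in [19,20].

**Lemma 2.3** *If $\operatorname{icr}D=\emptyset$ or $\operatorname{span}D$ has infinite codimension in $Z$, then there is a convex cone $Q$ with $D\subseteq Q\ne Z$ and $\operatorname{vcl}Q=Z$.*

*Proof* Choose a subspace $E$ of least dimension $\kappa$ such that $D+E=Z$.

Suppose that $\kappa$ is finite. Then $\operatorname{span}D$ has finite codimension and equals $D+(E\cap\operatorname{span}D)$. Hence $\operatorname{span}D=D+\operatorname{span}\{d_1,\dots,d_k\}$ for some $d_i\in D$. For each $n\in\operatorname{span}D$ we then have $\sum_i d_i+\lambda n\in D$ for small $\lambda\ge0$. Thus $\sum_i d_i\in\operatorname{icr}D$, contrary to the hypothesis.

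So $\kappa$ is infinite. Regard it as an initial ordinal and let $(u_\alpha)_{\alpha<\kappa}$ be a basis of $E$. For $\alpha<\kappa$, put

$$D_\alpha=D+\operatorname{span}\{u_\beta\mid\beta<\alpha\},\qquad Z_\alpha=D_\alpha\cap(-D_\alpha).$$

By minimality of $\kappa$, each $Z_\alpha$ is a proper subspace. These subspaces increase, their union is $Z$, and $Z_\gamma=\bigcup_{\alpha<\gamma}Z_\alpha$ at limit ordinals. Hence $Z$ is the disjoint union of $Z_0$ and the layers $Z_{\alpha+1}\setminus Z_\alpha$, and the set $J=\{\alpha\mid Z_{\alpha+1}\ne Z_\alpha\}$ is cofinal in $\kappa$.

For $\alpha\in J$, let $R_\alpha=(D_\alpha\cap Z_{\alpha+1})\setminus Z_\alpha$ if this set is nonempty. Otherwise let $R_\alpha=Z_\alpha+(0,\infty)w_\alpha$ for some $w_\alpha\in Z_{\alpha+1}\setminus Z_\alpha$. In both cases $R_\alpha$ is a nonempty subset of its layer. It is stable under addition and positive scalars, and $R_\alpha+Z_\alpha=R_\alpha$. Define

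$$Q=Z_0\cup\bigcup_{\alpha\in J}R_\alpha .$$

Since $Z_0\subseteq Z_\alpha$ and $R_\beta\subseteq Z_\alpha$ for $\beta<\alpha$, the set $Q$ is a convex cone. An element of $D$ in the layer with index $\alpha$ belongs to $R_\alpha$, so $D\subseteq Q$.

If $k\in R_\alpha$, then $-k$ lies in the same layer. It is not in $R_\alpha$, because $0\notin R_\alpha$. Thus $Q\ne Z$. Finally, each $z\in Z$ belongs to $Z_\alpha$ for some $\alpha\in J$, and then $z+\lambda k\in R_\alpha$ for all $k\in R_\alpha$ and $\lambda>0$. Hence $\operatorname{vcl}Q=Z$. □

## 3 Characterization of ϵ-Henig properly efficient points

**Definition 3.1** [6] A nonempty convex set $B$ is a *base* of $C$ if $C=\operatorname{cone}B$ and $0\notin B+V$ for some balanced, absorbent, convex set $V\subseteq Y$.

Section 6 of [6] asks whether the last requirement is equivalent to $0\notin\operatorname{vcl}B$. It implies that condition, since $\operatorname{vcl}B\subseteq\operatorname{cl}B$. The converse holds for relatively solid cones, but not in general.

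**Proposition 3.1** *Let $B$ be nonempty and convex, $C=\operatorname{cone}B$ and $\operatorname{icr}C\ne\emptyset$. If $0\notin\operatorname{vcl}B$, then $B$ is a base of $C$.*

*Proof* Take $c\in\operatorname{icr}C$. Convexity gives $B+C\subseteq[1,\infty)B$. If $tc\in B+C$ for all $t>0$, then $B$ contains arbitrarily small positive multiples of $c$, and so $0\in\operatorname{vcl}B$. Hence $tc\notin B+C$ for some $t>0$.

The set $V_0=(tc-C)\cap(C-tc)$ is balanced, convex, absorbent in $\operatorname{span}C$ and disjoint from $B$. Adding an algebraic complement of $\operatorname{span}C$ to $V_0$ gives the required $V$. □

**Example 3.1** Let $Y$ be the space of real sequences with $\sum_i|y_i|^{1/2}<\infty$, with unit vectors $e_i$ and nonnegative cone $C$. The set $B=\{y\in C\mid\sum_i y_i^{1/2}\ge1\}$ is convex, $\operatorname{cone}B=C$ and $0\notin\operatorname{vcl}B$.

If $B$ were a base, separation from $V$ would give $y^*\in Y^*$ with $y^*\ge1$ on $B$, and hence $y^*\geq0$ on $C$. The numbers $\langle e_i,y^*\rangle$ are bounded. Otherwise we could choose distinct $i_k$ with $\langle e_{i_k},y^*\rangle\ge8^k$, and $y=\sum_k4^{-k}e_{i_k}\in C$ would satisfy $\langle y,y^*\rangle\ge2^k$ for all $k$. So $y^*$ tends to $0$ along the points $n^{-2}(e_1+\dots+e_n)\in B$, a contradiction.

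In the rest of the paper, $B$ is a fixed base of $C$, and $\mathcal V$ is the family of balls $V$ of $Y$ with $0\notin B+V$. Put $C_V(B)=\operatorname{cone}(B+V)$ and $B^{st}=\{y^*\in Y^*\mid\inf_{b\in B}\langle b,y^*\rangle>0\}$.

**Definition 3.2** [6] Let $\epsilon\in C$. A point $\bar y$ of $M\subseteq Y$ is *ϵ-Henig properly efficient* if, for some $V\in\mathcal V$,

$$\operatorname{cone}(M-\bar y+\epsilon)\cap(-C_V(B))=\{0\}.$$

This relation is preserved when $V$ shrinks, so the restriction to balls does not change the definition in [6].

For $V\in\mathcal V$ and $e\in C\setminus\{0\}$, put $H=C_V(B)\setminus\{0\}$ and

$$\sigma(y)=\sigma_{V,e}(y)=\inf\{t\in\mathbb R\mid te-y\in H\}.$$

This is the functional of Gerth and Weidner [21]. We verify its standard properties in the present setting.

**Proposition 3.2** *The function $\sigma$ is finite and sublinear. For $y\in Y$, $t\in\mathbb R$ and $c\in C$, it satisfies $\sigma(y+te)=\sigma(y)+t$, $\sigma(y+c)\ge\sigma(y)$ and*

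$$te-y\in H\iff t>\sigma(y). \tag{3}$$

*Consequently, for every nonempty $M\subseteq Y$,*

$$\operatorname{cone}M\cap(-C_V(B))=\{0\}\iff\sigma\ge0\text{ on }M. \tag{4}$$

*Proof* The set $H=\operatorname{cone}_+(B+V)$ is open and stable under addition and positive scalars. It contains $C\setminus\{0\}$ but not $0$. Hence $\{t\mid te-y\in H\}$ is nonempty, open and upward closed.

Choose $s$ with $se+y\in H$. If $te-y\in H$, then $(t+s)e\in H$, so $t>-s$. This proves finiteness and (3). The other properties follow from $H+H\subseteq H$, $H+C\subseteq H$ and positive homogeneity. Taking $t=0$ in (3) gives (4). □

## 4 Scalarization

Fix $\Phi:A\rightrightarrows Y$, a subspace $N\subseteq Z$ and $\sigma=\sigma_{V,e}$. Define

$$K=\operatorname{cone}_+\{(r,z)\mid x\in A,\ y\in\Phi(x),\ r\ge\sigma(y),\ z\in G(x)+D\},\qquad \overline K=\operatorname{cl}_{\mathbb R\times N}K .$$

Let $K_{\rm out}$ be defined like $K$, with $A\setminus S$ in place of $A$. The projections of $K$ and $K_{\rm out}$ on $Z$ are $P$ and $P_{\rm out}$.

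**Proposition 4.1** *If $(\Phi,G)$ is $N$-subconvexlike, then $\overline K$ is convex for every choice of $V$ and $e$.*

*Proof* The set

$$K'=\{(r,z)\mid r\ge\sigma(y)\text{ for some }y\text{ with }(y,z)\in\operatorname{cl}_{Y\times N}\mathcal M\}$$

is convex and contains $K$. For $s\ge0$, the continuous map $(y,z)\mapsto(\sigma(y)+s,z)$ sends $\mathcal M$ into $K$, by Proposition 3.2. Hence $K'\subseteq\overline K$, and $\overline K$ is the closure of $K'$. □

The next theorem reduces the existence of a scalar multiplier to a lower bound near one direction, tested only at infeasible points. Its last step is the classical application of the Hahn–Banach theorem to a value function (see [22]).

**Theorem 4.1** *Assume that $\sigma\ge0$ on $\Phi(S)$, that $\overline K$ is convex, and that $P+N$ is a subspace. Then the following are equivalent.*

(a) *There is $z^*\in D^+$ such that*

$$\sigma(y)+\langle z,z^*\rangle\ge0\qquad\forall x\in A,\ y\in\Phi(x),\ z\in G(x). \tag{5}$$

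(b) *There are $\hat z\in P\cap N$, a ball $U$ of $N$ and $m\ge0$ such that $r\ge-m$ whenever $(r,z)\in K_{\rm out}$ and $z\in\hat z+U$.*

*Proof* If (a) holds, then $r+\langle z,z^*\rangle\ge0$ on $K$. Take $\hat z=0$, $m=1$ and $U=\{n\in N\mid|\langle n,z^*\rangle|<1\}$.

Now assume (b), and put

$$\Omega=\operatorname{cone}_+\big((-\infty,-m)\times(\hat z+U)\big)\subseteq\mathbb R\times N .$$

This set is convex and open. It misses $K_{\rm out}$ by (b) and homogeneity. It misses the rest of $K$ because $r\geq 0$ there. Hence $\Omega\cap\overline K=\emptyset$.

The set $W=\overline K-\Omega$ is stable under addition, under positive scalars and under increasing the first coordinate. It does not contain $(0,0)$. Therefore

$$(r,0)\in W\ \Longrightarrow\ r>0. \tag{6}$$

We claim that the projection of $W$ on $Z$ is $Z_1=P+N$. It is contained in $\operatorname{cl}_NP+N=Z_1$. Conversely, let $p\in P$ and $n\in N$, and choose $\lambda>0$ with $-n/\lambda\in U$. Since $\overline K$ is stable under addition, it contains a point with second coordinate $p+\lambda\hat z$. The set $\Omega$ contains a point with second coordinate $\lambda\hat z-n$. Their difference projects to $p+n$, which proves the claim.

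For $z\in Z_1$, let $v(z)=\inf\{r\mid(r,z)\in W\}$. As $Z_1$ is a subspace, some point $(r',-z)$ lies in $W$, and (6) gives $v(z)\ge-r'$. Thus $v$ is finite and sublinear on $Z_1$. Take a linear minorant $\ell$ of $v$, and extend $-\ell$ to $z^*\in Z^*$. Then $r+\langle z,z^*\rangle\ge0$ on $W$.

For $k\in K$, $\omega\in\Omega$ and $t>0$, we have $k-t\omega\in W$. Letting $t\downarrow0$ shows that the same inequality holds on $K$, which gives (5). Since $K+\{0\}\times D\subseteq K$, it also gives $z^*\in D^+$. □

**Corollary 4.1** *If (5) holds with $z^*\in D^+$ and $(\Phi,G)$ is $N$-subconvexlike, then there is $y^*\in B^{st}$ with $\langle e,y^*\rangle=1$ and*

$$\langle y,y^*\rangle+\langle z,z^*\rangle\ge0\qquad\forall x\in A,\ y\in\Phi(x),\ z\in G(x).$$

*Proof* The sublinear function $s(y,z)=\sigma(y)+\langle z,z^*\rangle$ is nonnegative on $\mathcal M$, and hence on the convex set $\operatorname{cl}_{Y\times N}\mathcal M$. Take $\ell\le s$ from Lemma 2.2. Then $\ell(0,\cdot)=z^*$, and $y^*=\ell(\cdot,0)\le\sigma$. It follows that $\langle e,y^*\rangle=1$ and, by (3), that $y^*>0$ on $H$. Choose $t>0$ with $-te\in V$. Then $\langle b,y^*\rangle>t$ for all $b\in B$. □

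**Remark 4.1** With $Z=\{0\}$ and $\Phi=F-\bar y+\epsilon$, these results give Theorem 4.1 of [6] without the assumption $\operatorname{cor}C\ne\emptyset$. Since $\Phi$ is arbitrary, the vector $\epsilon$ may also be replaced by a nonempty set of errors, such as an improvement set [7].

## 5 Lagrange multipliers

Let $F:A\rightrightarrows Y$, and let $T:Z\to Y$ be linear with $T(D)\subseteq C$. Consider the problems

$$\text{(VP)}\quad\operatorname{Min}F(x),\ \ x\in S,\qquad\qquad(\text{UVP})_T\quad\operatorname{Min}L(x,T):=F(x)+T(G(x)),\ \ x\in A.$$

Throughout this section, $\epsilon\in C$, $\bar x\in S$, $\bar y\in F(\bar x)$ and $\Phi=F-\bar y+\epsilon$. The pair $(\bar x,\bar y)$ is an *ϵ-Henig properly efficient element* of (VP), with ball $V$, if Definition 3.2 holds for $M=F(S)$ and this $V$. Elements of $(\text{UVP})_T$ are defined in the same way.

**Definition 5.1** A linear operator $T$ with $T(D)\subseteq C$ is a *multiplier*, with ball $V\in\mathcal V$, if

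$$\operatorname{cone}\Big(\bigcup_{x\in A}L(x,T)-\bar y+\epsilon\Big)\cap(-C_V(B))=\{0\}.$$

If $0\in G(\bar x)$, this says exactly that $(\bar x,\bar y)$ is an ϵ-Henig properly efficient element of $(\text{UVP})_T$. By Proposition 3.2, for any $e\in C\setminus\{0\}$ the displayed relation is equivalent to

$$\sigma_{V,e}(y+Tz)\ge0\qquad\forall x\in A,\ y\in\Phi(x),\ z\in G(x)+D. \tag{7}$$

**Definition 5.2** For a subspace $N\subseteq Z$, the constraint system satisfies $(\mathrm{CQ}_N)$ if

$$P+N\text{ is a subspace}\qquad\text{and}\qquad P\cap N\not\subseteq\operatorname{cl}_NP_{\rm out}.$$

Condition $(\mathrm{CQ}_Z)$ is (2). Since $0\notin P_{\rm out}$, condition $(\mathrm{CQ}_{\{0\}})$ is the familiar requirement of convex duality that $P$ be a subspace. The next proposition shows in particular that the hypotheses of [6] imply $(\mathrm{CQ}_Z)$.

**Proposition 5.1** *Let $\operatorname{icr}D\neq\emptyset$, and let $N=\operatorname{span}D$ have finite codimension. If $\operatorname{cl}_NP$ is convex and (1) holds, then $(\mathrm{CQ}_N)$ holds.*

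*Proof* Put $\overline P=\operatorname{cl}_NP$. The sets $P$ and $\overline P$ have the same image in the finite-dimensional space $Z/N$. This image is convex and, by (1), dense. It is therefore the whole quotient, so $P+N=Z$.

Take $d\in\operatorname{icr}D$ and a ball $U$ of $N$ with $d+U\subseteq D$. Then $\overline P+d\subseteq P+U+d\subseteq P$. By (1), there is $k\in Z$ with $-d+\lambda k\in P$ for arbitrarily small $\lambda>0$. Write $-k=p+n$ with $p\in P$ and $n\in N$. For large $s>0$ we have $sd+n\in D$, so $sd-k\in P$. Choosing $\lambda$ as above with $\lambda s<1$, we get

$$-(1-\lambda s)d=(-d+\lambda k)+\lambda(sd-k)\in\overline P.$$

Hence $-2d\in\overline P$, and so $-d\in P\cap N$. Finally, $-d+U\subseteq-D$ misses $P_{\rm out}$. □

**Theorem 5.1** *Let $V\in\mathcal V$, $e\in C\setminus\{0\}$ and $\sigma=\sigma_{V,e}$. Assume that, for some subspace $N\subseteq Z$,*

(i) *$(\mathrm{CQ}_N)$ holds;*

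(ii) *$\overline K$ is convex, which is the case whenever $(\Phi,G)$ is $N$-subconvexlike.*

*Then $(\bar x,\bar y)$ is an ϵ-Henig properly efficient element of* (VP) *with ball $V$ if and only if there is a multiplier with the same ball. The multiplier can be chosen as $T=\langle\cdot,z^*\rangle e$ with $z^*\in D^+$, and so that every $\bar z\in G(\bar x)\cap(-D)$ satisfies*

$$-T\bar z\in[0,\sigma(\epsilon)]\,e,\qquad -T\bar z\notin\epsilon+(C_V(B)\setminus\{0\}). \tag{8}$$

*Proof* Let $T$ be a multiplier with ball $V$. For $x\in S$ we may take $z=0$ in (7). Hence $\sigma\ge0$ on $\Phi(S)$, and (4) gives proper efficiency.

Conversely, let $\sigma\ge0$ on $\Phi(S)$. By (i), there are $\hat z\in P\cap N$ and a ball $U$ of $N$ with $(\hat z+U)\cap P_{\rm out}=\emptyset$. Condition (b) of Theorem 4.1 then holds with $m=0$, so some $z^*\in D^+$ satisfies (5). The operator $T=\langle\cdot,z^*\rangle e$ maps $D$ into $C$, and $\sigma(y+Tz)=\sigma(y)+\langle z,z^*\rangle$. This gives (7).

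Since $\epsilon\in\Phi(\bar x)$, the number $\theta=-\langle\bar z,z^*\rangle$ satisfies $0\le\theta\le\sigma(\epsilon)$ by (5). By (3), $\theta e-\epsilon\notin H$. This proves (8). □

**Remark 5.1** Theorem 5.1 of [6] follows by taking $N=Z$ and $e\in\operatorname{cor}C$, and applying Lemma 2.1 and Proposition 5.1. The present theorem needs no solidity, and it does not need $0\in G(\bar x)$.

Even without $0\in G(\bar x)$, the point $\bar x$ solves the Lagrangian problem in the following sense. If $\epsilon=0$, then (8) gives $T\bar z=0$, so $(\bar x,\bar y)$ is Henig properly efficient for $(\text{UVP})_T$. If $\epsilon\ne0$ and $(\Phi,G)$ is $N$-subconvexlike, take $e=\epsilon$. Then $-T\bar z=\theta\epsilon$ with $\theta\in[0,1]$. Since $\bar y+T\bar z-(1-\theta)\epsilon=\bar y-\epsilon$, the pair $(\bar x,\bar y+T\bar z)$ is a $(1-\theta)\epsilon$-Henig properly efficient element of $(\text{UVP})_T$.

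The next example shows that both hypotheses are strictly weaker than those of [6], even for solid cones in the plane.

**Example 5.1** Let $X=Y=Z=\mathbb R^2$ and $C=D=\mathbb R^2_+$. Let $B$ be the unit simplex, $e=(1,1)$, $V=\{v\mid\|v\|_\infty<1/4\}$ and $\epsilon=\bar x=\bar y=0$. Put

$$A=\{x\mid x_1+x_2\ge0\},\qquad h(x)=2x_1+x_2,\qquad M=\{(0,0),(1,-2),(-2,1)\},$$

$$F(x)=-h(x)e+M,\qquad G(x)=\begin{cases}\{x\},&h(x)>0,\\ \{x,0\},&h(x)\le0.\end{cases}$$

Then $S=\{x\in A\mid h(x)\le0\}$ and $P=A$, so (1) fails. Since $h>0$ on $P_{\rm out}$, we have $(-1,1)\in P\setminus\operatorname{cl}P_{\rm out}$. Thus $(\mathrm{CQ}_Z)$ holds.

Both $2y_1+y_2$ and $y_1+2y_2$ are positive on $B+V$, so $\min_M\sigma=0$. It follows that $\sigma\ge0$ on $F(S)$ and that $K=\{(r,z)\mid z\in A,\ r\ge-h(z)\}$, which is convex. Theorem 5.1 applies. Indeed, $T=h(\cdot)e$ is a multiplier, whereas $T=0$ is not.

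The pair $(F,G)$ is not generalized subconvexlike. The cone $\operatorname{cl}\mathcal M$ contains $((1,-2),0)$ and $((-2,1),0)$, but it does not contain their sum $(-e,0)$, because $\sigma(y)+h(z)\ge0$ on it. Moreover, no nonzero positive functional attains its minimum over $F(S)$ at $\bar y$.

We turn to necessity. Fix $G$, $\epsilon$ and $\bar x$. Call $(F,\bar y)$, with $\bar y\in F(\bar x)$, *$N$-admissible* if $(\bar x,\bar y)$ is an ϵ-Henig properly efficient element of (VP) and $(F-\bar y+\epsilon,G)$ is $N$-subconvexlike. By Lemma 2.1, no such pair exists unless $\operatorname{cl}_NP$ is convex.

**Theorem 5.2** *Let $\operatorname{cl}_NP$ be convex. Assume that $D\subseteq N$ and that each $G(x)$ lies in a single coset of $N$; both assumptions are automatic for $N=Z$. Then every $N$-admissible pair has a multiplier if and only if $(\mathrm{CQ}_N)$ holds.*

*Proof* Sufficiency follows from Theorem 5.1. Suppose that $(\mathrm{CQ}_N)$ fails, and put $\overline P=\operatorname{cl}_NP$.

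Given a set $A_0$ with $S\subseteq A_0\subsetneq A$, define $F(x)=C$ on $A_0$ and $F(x)=Y$ elsewhere, and let $\bar y=\epsilon$. Then $\Phi=F$, and $(\bar x,\bar y)$ is ϵ-Henig properly efficient because $\sigma\ge0$ on $C$. There is no multiplier, because $L(x,T)=Y$ for $x\notin A_0$. With $P_0=\operatorname{cone}_+(G(A_0)+D)$ and $P_1=\operatorname{cone}_+(G(A\setminus A_0)+D)$, we have

$$\operatorname{cl}_{Y\times N}\mathcal M=(\operatorname{cl}C\times\operatorname{cl}_NP_0)\cup(Y\times\operatorname{cl}_NP_1). \tag{9}$$

It remains to choose $A_0$ so that this set is convex.

*Case 1: $P\cap N\subseteq\operatorname{cl}_NP_{\rm out}$.* As $0\in P\cap N$, we have $S\ne A$. Take $A_0=S$. For $x\in S$, the set $G(x)$ meets $-D\subseteq N$, so $G(x)\subseteq N$. Thus $P_0\subseteq P\cap N\subseteq\operatorname{cl}_NP_1$. Hence $\operatorname{cl}_NP_1=\overline P$, and (9) equals the convex set $Y\times\overline P$.

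*Case 2: $Q=P+N$ is not a subspace.* The set $Q=\overline P+N$ is a convex cone, and $Q_0=Q\cap(-Q)$ is a subspace containing $N$. Take $A_0=\{x\in A\mid G(x)\subseteq Q_0\}$, which contains $S$. By the coset assumption, $G(x)\cap Q_0=\emptyset$ for $x\notin A_0$. Hence $P_0=P\cap Q_0$ and $P_1=P\setminus Q_0$. The latter set is nonempty because $Q\ne Q_0$, so $A_0\neq A$.

Being a union of cosets of $N$, the set $Q_0$ is both open and closed. So (9) equals

$$\big(\operatorname{cl}C\times(\overline P\cap Q_0)\big)\cup\big(Y\times(\overline P\setminus Q_0)\big).$$

If $p,p'\in Q$ and $p+p'\in Q_0$, then $-p=p'-(p+p')\in Q$. Thus

$$(Q\setminus Q_0)+Q\subseteq Q\setminus Q_0. \tag{10}$$

The union above is therefore stable under addition and positive scalars, so it is convex. □

**Remark 5.2** For solid $C$ and $D$, Lemma 2.1(iii) shows that the $Z$-admissible pairs are exactly those satisfying conditions (i) and (ii) of [6, Theorem 5.1]. Thus (2) is the weakest condition on the constraints that can replace (1) in that theorem.

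Equality constraints are covered by taking $Z=Z_1\times Z_2$, $D=D_1\times\{0\}$, $G(x)=G_1(x)\times\{g_2(x)\}$ and $N=Z_1\times\{0\}$. These data satisfy the cone and coset assumptions of Theorem 5.2.

**Remark 5.3** Condition (2) holds if and only if Slater's condition $G(A)\cap(-\operatorname{cor}D')\ne\emptyset$ holds for some convex cone $D'\supseteq D$ that defines the same feasible set. Indeed, if $\hat z\in P$ and $\hat z+U$ misses $P_{\rm out}$, then $D'=D+\operatorname{cone}(-\hat z+U)$ has these properties. Conversely, for such a cone $D'$, the open set $-\operatorname{cor}D'$ meets $P$ and misses $P_{\rm out}$. So Theorem 5.2 says that Slater's condition is necessary up to this change of cone.

This differs from the convex theory [14,15]. For $A=\mathbb R$, $G(x)=\{(x,-x)\}$ and $D=\mathbb R^2_+$, every real-valued convex objective has a multiplier, but (2) fails.

The objectives in the proof of Theorem 5.2 take $Y$ as a value. For two classes that exclude such objectives, the exact qualification can also be determined.

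**Theorem 5.3** *Let $\operatorname{cl}P$ be convex.*

(i) *Every $Z$-admissible pair with $F(A)\subseteq y_0+C$ for some $y_0\in Y$ has a multiplier if and only if*

$$P\not\subseteq\bigcap_{n\ge1}\operatorname{cl}\big([n,\infty)(G(A\setminus S)+D)\big). \tag{11}$$

(ii) *Suppose that $\dim Z<\infty$ and that each $G(x)+D$ is closed. Every $Z$-admissible pair with $F$ single-valued has a multiplier if and only if there is a finite set $A'\subseteq A\setminus S$ such that*

$$P\not\subseteq\operatorname{cl}\operatorname{cone}_+\big(G(A\setminus(S\cup A'))+D\big). \tag{12}$$

*Proof* Fix $e\in C\setminus\{0\}$.

*Sufficiency.* As in the proof of Theorem 5.1, it is enough to verify condition (b) of Theorem 4.1 with $N=Z$. Write a point of $K_{\rm out}$ as $\lambda(r,z)$, where $\lambda>0$, $x\in A\setminus S$, $y\in\Phi(x)$, $r\ge\sigma(y)$ and $z\in G(x)+D$.

In (i), there is $c\ge0$ with $\sigma\ge-c$ on $\Phi(A)$. By (11), there are $\hat z\in P$, a ball $U$ and $n\geq1$ such that $\lambda z\in\hat z+U$ forces $\lambda<n$. Then $\lambda r\ge-nc$.

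In (ii), choose $\hat z\in P$ and a bounded ball $U$ such that $\hat z+U$ misses the cone in (12). Then $\lambda z\in\hat z+U$ forces $x\in A'$. The closed set $G(A')+D$ does not contain $0$, so $\lambda$ is bounded. As $\Phi(A')$ is finite, $\lambda r$ is bounded below.

*Necessity.* Suppose that $w:A\setminus S\to[0,\infty)$ has the following property.

(∗) For all $p\in P$, $n\ge1$ and balls $U$ of $Z$, there are $x\in A\setminus S$, $z\in G(x)+D$ and $\lambda>0$ with $\lambda w(x)\ge n$ and $\lambda z\in p+U$.

Define $F(x)=\{0\}$ on $S$ and $F(x)=\{-\epsilon-w(x)e\}$ elsewhere, and let $\bar y=0$. Since $\Phi(S)=\{\epsilon\}$, the element $(\bar x,0)$ is ϵ-Henig properly efficient.

We have $\mathcal M\subseteq(C+\mathbb Re)\times P$. Conversely, let $c\in C$, $t\in\mathbb R$ and $p\in P$. Applying (∗) with $n\ge-t$ gives points $(c+te,\lambda z)\in\mathcal M$ with $\lambda z$ in any prescribed neighbourhood of $p$. Hence $\operatorname{cl}\mathcal M=\operatorname{cl}(C+\mathbb Re)\times\operatorname{cl}P$, and $(F,0)$ is $Z$-admissible.

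If $T$ were a multiplier with ball $V$, then (7), with $\sigma=\sigma_{V,e}$, would give $\sigma(T(\lambda z))\ge\lambda w(x)$ for all $x\in A\setminus S$, $z\in G(x)+D$ and $\lambda>0$. This contradicts (∗) for $p=0$, $n=1$ and

$$U=\{u\in Z\mid\max\{\sigma(Tu),\sigma(-Tu)\}<1\}.$$

It remains to construct $w$. If (11) fails, take $w\equiv1$. The resulting $F$ is bounded below by $-\epsilon-e$.

If (12) fails for every finite $A'$, fix a norm on $Z$ and a sequence $(p_n)$ in $P$ all of whose tails are dense in $P$. Choose inductively distinct points $x_n\in A\setminus S$, together with $z_n\in G(x_n)+D$ and $\lambda_n>0$, such that $\|\lambda_nz_n-p_n\|<1/n$. Put $w(x_n)=n/\lambda_n$, and $w=0$ elsewhere. Then (∗) holds. □

**Remark 5.4** The three qualifications are different. Let $Z=\mathbb R$, $D=\mathbb R_+$ and $G(x)=\{x\}$. For $A=\{0,1\}$, conditions (11) and (12) hold, but (2) fails. For $A=\{0\}\cup[1,2]$, only (11) holds.

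Finally, we determine how far the solidity of $D$ can be relaxed if one keeps the original qualification (1).

**Theorem 5.4** *Fix $Y$, $C$, $B$, $\epsilon$, $Z$, $D$ and a subspace $N\subseteq Z$. The following are equivalent.*

(a) *For all $X$, $A$ and $G$ satisfying (1), and all $\bar x\in S$, every $N$-admissible pair has a multiplier.*

(b) *$\operatorname{icr}D\ne\emptyset$, $\operatorname{span}D$ has finite codimension in $Z$, and $N\subseteq\operatorname{span}D$.*

*If one of the first two conditions in* (b) *fails, then* (a) *fails for a problem in which $A$ is a convex cone, $F$ and $G$ are linear, and $G(\bar x)=\{0\}$.*

*Proof* Assume (b). By Lemma 2.1(i), an $N$-admissible pair is $(\operatorname{span}D)$-admissible, and $\operatorname{cl}_{\operatorname{span}D}P$ is convex. Proposition 5.1 and Theorem 5.1 give a multiplier.

Suppose that one of the first two conditions in (b) fails. Take $Q$ from Lemma 2.3 and put $Q_0=Q\cap(-Q)$. Subspaces are vectorially closed, so $Q\ne Q_0$. In $X=Y\times Z$, let

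$$A=(C\times Q_0)\cup(Y\times(Q\setminus Q_0)).$$

Inclusion (10) holds for every convex cone. It shows that $A$ is a convex cone with $A+C\times D=A$. Let $F$ and $G$ be the coordinate projections, $\bar x=(\epsilon,0)$ and $\bar y=\epsilon$. Then $\mathcal M=A$ is convex, and $P=Q$ satisfies (1).

Since $Q\cap(-D)\subseteq Q_0$, we have $\Phi(S)=C$. Thus $(F,\bar y)$ is $N$-admissible. However, $\bigcup_{x\in A}L(x,T)=Y$ for every $T$, so there is no multiplier.

Suppose finally that there is $n\in N\setminus\operatorname{span}D$. Let $X=A=Z$, $G(x)=\{x\}$ and $\bar x=0$. Then $S=-D$, $P=Z$ and $P_{\rm out}=Z\setminus(-D)$. For $p\in-D$ and $t\ne0$ we have $p+tn\in P_{\rm out}$, so $\operatorname{cl}_NP_{\rm out}=Z$. Define $F=C$ on $S$ and $F=Y$ elsewhere, and let $\bar y=\epsilon$. The set (9) is then $Y\times Z$. Hence $(F,\bar y)$ is $N$-admissible, and it has no multiplier. □

**Remark 5.5** For a convex problem the set $\mathcal M$ is convex, so one may take $N=\{0\}$. Hence (1) guarantees multipliers for all convex problems exactly when $D$ is relatively solid and of finite codimension. In particular, (1) allows finitely many equality constraints in addition to a solid cone constraint. It is not sufficient for the nonnegative cone of $\ell^p$, $1\le p<\infty$.

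## 6 Conclusions

The multiplier rule for ϵ-Henig proper efficiency holds for every ordering cone with a base and every convex constraint cone, provided that $(\mathrm{CQ}_N)$ holds and the closed scalarized image cone is convex. When $\operatorname{cl}P$ is convex, condition (2) is necessary and sufficient for the rule over the class of generalized subconvexlike objectives. Conditions (11) and (12) play the same role for objectives that are bounded below and, under the additional assumptions of Theorem 5.3(ii), for single-valued objectives. Theorem 5.4 gives the exact range of validity of the earlier qualification (1).

For a proper subspace $N$, we proved the necessity of $(\mathrm{CQ}_N)$ only when $D\subseteq N$ and $G$ is single-valued modulo $N$. The weakest qualification without these two restrictions remains to be found.
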